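\documentclass[a4paper]{article}

\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{tikz}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\args}{\mathcal{A}}
\newcommand{\attacks}{\mathcal{R}}
\newcommand{\values}{\mathcal{V}}
\newcommand{\attackers}[1]{\attacks^{-}(#1)}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{example}{Example}

\title{A note on the cost of ordinal independence\\ in normalized social abstract argumentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the simple product semantics of social abstract argumentation, dividing all supports by the number of arguments makes the model unique, but lets unrelated arguments affect the ranking. We show that another common divisor avoids this defect, and that any such divisor must be doubly exponential in the size of the framework in the worst case. This order of growth is tight. With the original divisor, unrelated arguments can reverse a comparison exponentially many times, and can produce any eventually constant sequence of strict rankings.
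\end{abstract}

\section{Introduction}

A debate platform that ranks arguments should return a single ranking, and the order of two arguments should not depend on what is posted in an unrelated discussion. In social abstract argumentation \cite{LM11}, which combines attacks with votes, these two demands are in tension.

Formally, a \emph{framework} $F=\langle\args,\attacks,\values\rangle$ consists of a finite set $\args$ of arguments, an attack relation $\attacks\subseteq\args\times\args$, and a pair $\values(a)=(v^+,v^-)$ of numbers of positive and negative votes for each argument. We write $n=|\args|$, call $|\args|+|\attacks|$ the \emph{size} of $F$, and let $\attackers{a}$ be the set of attackers of $a$. The \emph{support} of $a$ is $\tau(a)=v^+/(v^++v^-+\epsilon)$. Throughout, $\epsilon>0$ is a fixed rational number, on which implicit constants may depend, and $\tau_1=1/(1+\epsilon)$ is the support given by the votes $(1,0)$. We call a framework \emph{plain} if it is acyclic and every argument has votes $(1,0)$ and at most two attackers.

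For a real number $D\geq1$, a \emph{$D$-model} is a solution $x\in[0,1]^{\args}$ of
\begin{equation}\label{eq:model}
x_a=\frac{\tau(a)}{D}\prod_{b\in\attackers{a}}(1-x_b)\qquad(a\in\args).
\end{equation}
One always exists, by Brouwer's theorem. It ranks the arguments by $a\succeq b$ if $x_a\geq x_b$. The $1$-models are the social models of the \emph{simple product semantics}, the only semantics considered here.

Leite and Martins proved that the social model is unique when $|\attackers{a}|\,\tau(a)<1$ for all $a$, and conjectured that it is always unique \cite[Theorem 13, Conjecture 14]{LM11}. Amgoud et al.\ \cite{ABC17} refuted the conjecture with four arguments and suggested a repair: take $D=n$. They also showed that this repair violates \emph{ordinal independence} \cite{AB16}, the requirement that the arguments of $F$ be ranked in the same way in $F$ and in every disjoint union $F\sqcup G$. In their example, adding 1000 unrelated arguments reverses one comparison. Independence is commonly counted among the basic requirements on a ranking semantics \cite{BDKM16}, so it is natural to ask whether a better divisor exists. Call a \emph{normalization} any rule that assigns to each framework $F$ a number $D(F)\geq1$ such that $F$ has exactly one $D(F)$-model. The rule may use the attacks and the votes in any way.

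In this note we determine how far such a repair can go. Ordinally independent normalizations exist, and they all induce the same ranking. On frameworks of size $s$ with at most $V$ votes per argument, a divisor $(V+1)^{2^{\Theta(s)}}$ is sufficient and, in the worst case, necessary (Section~\ref{sec:divisor}). We then return to the divisor $n$ (Section~\ref{sec:dictate}). As unrelated arguments are added, the sequences of strict rankings that can occur are exactly the eventually constant ones. A comparison can be reversed $2^{\Theta(s)}$ times, and size $\Theta(k\log k)$ is necessary and sufficient for $k$ arguments to pass through all their $k!$ orders. Section~\ref{sec:discussion} considers repairs that do not use a common divisor.

We know of no earlier quantitative study of this repair. The closest analogue is due to Bressan and Peserico \cite{BP10}, who showed that the top $k$ nodes under PageRank can take all $k!$ orders as the damping factor varies. PageRank is linear, so by Cramer's rule two nodes of an $n$-node graph change order at most $n$ times, and such examples need at least $(k!-1)/\binom{k}{2}$ nodes. Our examples are much smaller because attacks can multiply two differences of values exactly, by identity~(\ref{eq:product}) below. The other devices we use are classical: repeated squaring, representing a number as a difference of two values (as in \cite{EY09}), and using Chebyshev polynomials to get many roots from a short computation (see \cite{BC76}).

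\section{Ordinal independence needs a doubly exponential divisor}
\label{sec:divisor}

We first bound how often, and how late, a comparison can change as $D$ grows. Let $Q$ be the least common denominator of the supports in $F$. Put
\[
B=B(F)=
\begin{cases}
\min\bigl(2^{n-1},\ \prod_{a}(|\attackers{a}|+1)\bigr)&\text{if $F$ is acyclic,}\\[2pt]
\prod_{a}(|\attackers{a}|+1)&\text{otherwise.}
\end{cases}
\]
In both cases $B\leq2^{|\attacks|}$. Finally, put $D^*(F)=(6nQ)^{B+1}$.

\begin{lemma}\label{lem:zeros}
For $D\geq n$ there is a unique $D$-model. Write it as $x(\lambda)$, where $\lambda=1/D$, and let $g=x_a-x_b$ for two arguments $a$ and $b$. Unless $g$ is identically zero, it has at most $B$ zeros in $(0,1/n]$, and none in $(0,1/D^*(F)]$.
\end{lemma}

\begin{proof}
Let $T_\lambda(x)$ be the right-hand side of (\ref{eq:model}). For $0\leq\lambda\leq1/n$ and $x\in[0,1]^\args$, the absolute row sums of its Jacobian are at most $\max_c\tau(c)<1$. Hence $T_\lambda$ is a contraction for the maximum norm, and its fixed point is unique and continuous in $\lambda$. The Jacobian of $x-T_\lambda(x)$ is invertible, so $x(\lambda)$ is analytic on $[0,1/n]$ by the implicit function theorem.

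Suppose that $g\not\equiv0$, so that $n\geq2$. We claim that $g$ has at most $B$ zeros in $[0,1/n]$, counted with multiplicity. Consider the $n+1$ polynomial equations $x=T_\lambda(x)$ and $x_a=x_b$ in the $n+1$ unknowns $(\lambda,x)$. Near $(\lambda_0,x(\lambda_0))$, the first $n$ equations have independent differentials and define a smooth complex curve with parameter $\lambda$. A zero of $g$ of order $m$ at $\lambda_0$ therefore gives an isolated solution of multiplicity $m$. By B\'ezout's inequality \cite[\S12.3]{Ful98}, the number of isolated complex solutions of a square polynomial system, counted with multiplicity, is at most the product of the degrees. Here this product is at most $\prod_c(|\attackers{c}|+1)$. If $F$ is acyclic, each $x_c$ is moreover a polynomial in $\lambda$, whose degree is at most one plus the sum of the degrees of its attackers. The $i$-th argument in a topological order thus has degree at most $2^{i-1}$. This proves the claim.

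Now let $\lambda$ be complex with $|\lambda|\leq1/(3n)$. Since $(1+1/n)^n<e$, the map $T_\lambda$ sends the polydisc $\max_c|x_c|\leq1/n$ into itself, with Lipschitz constant at most $e/3$. Its iterates from $0$ converge uniformly in $\lambda$, and they are polynomials in $\lambda/Q$ with integer coefficients. Hence $g=\sum_jg_j\lambda^j$ for $|\lambda|<1/(3n)$, with $Q^jg_j\in\mathbb{Z}$. As $|g|\leq2/n\leq1$ there, Cauchy's estimate gives $|g_j|\leq(3n)^j$.

Let $g_m$ be the first nonzero coefficient. Then $|g_m|\geq Q^{-m}$, and $m\leq B$ by the claim. For $0<\lambda\leq1/D^*(F)$ we obtain
\[
\Bigl|\sum_{j>m}g_j\lambda^j\Bigr|\leq2(3n\lambda)^{m+1}
\leq2(3nQ)^{B+1}\lambda\cdot Q^{-m}\lambda^m
\leq2^{-B}|g_m|\lambda^m ,
\]
so $g(\lambda)\neq0$.
\end{proof}

Thus all divisors $D\geq D^*(F)$ give the same ranking, which we call the \emph{limit ranking} of $F$.

\begin{proposition}\label{prop:limit}
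A normalization is ordinally independent if and only if it induces the limit ranking on every framework. In particular, $D^*$ is an ordinally independent normalization.
\end{proposition}

\begin{proof}
A $D$-model of $F\sqcup G$ is a $D$-model of $F$ together with a $D$-model of $G$. Taking $D$ large shows that the limit ranking is ordinally independent.

For the converse, let $G_d$ consist of two groups of $d$ arguments, all with votes $(1,0)$, in which each argument attacks the whole opposite group. The counterexample of \cite{ABC17} is $G_2$. We show that $G_d$ has several $D$-models whenever $t=\tau_1/D\geq e/(d+1)$, by an argument familiar from the hard-core model on trees \cite{Kel85}.

The decreasing map $\varphi(y)=t(1-y)^d$ has one fixed point $y^*$ in $[0,1]$. Since $\varphi(\frac1{d+1})>t/e\geq\frac1{d+1}$, we have $y^*>\frac1{d+1}$, and so $|\varphi'(y^*)|=dy^*/(1-y^*)>1$. It follows that $\varphi(\varphi(y))>y$ for $y$ slightly above $y^*$, whereas $\varphi(\varphi(1))=t<1$. So $\varphi\circ\varphi$ has a fixed point $y'>y^*$. Giving the two groups the values $(y^*,y^*)$ or $(y',\varphi(y'))$ yields two $D$-models.

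Every normalization therefore satisfies $D(F\sqcup G_d)>\tau_1(d+1)/e$. For large $d$, it ranks the arguments of $F$ inside $F\sqcup G_d$ by the limit ranking of $F$. Ordinal independence forces the same ranking in $F$ alone.
\end{proof}

It remains to see whether a much smaller divisor can reach the limit ranking. We build frameworks one argument at a time. New arguments have votes $(1,0)$ unless stated otherwise, and we write
\[
t=\tau_1/D\in(0,1),\qquad\bar b=1-x_b .
\]
The symbols $[\,]$, $[b]$ and $[b,c]$ denote a new argument with the listed attackers. Its value is $t$, $t\bar b$ or $t\bar b\bar c$, respectively. To form $[b,b]$, we first create a \emph{twin} of $b$, with the same votes and attackers, and use it as the second attacker. Adding an argument in this way changes no earlier value.

The \emph{gap} of a pair of arguments $P=(p,q)$ is $\Delta P=x_p-x_q=\bar q-\bar p$. Reversing the pair negates the gap. For $P=(p,q)$, $P'=(p',q')$ and any argument $c$, substitution gives
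\begin{align}
\Delta([q],[p])&=t\,\Delta P,\qquad\Delta([q,c],[p,c])=t\bar c\,\Delta P,\label{eq:scale}\\
\Delta([q,q'],[p,p'])&=t\,(\bar q'\,\Delta P+\bar p\,\Delta P').\label{eq:sum}
\end{align}
Next define $P\otimes P'=(u,v)$, where $u=[[p,q'],[q,p']]$ and $v=[[p,p'],[q,q']]$ (Figure~\ref{fig:product}). In
\[
x_u-x_v=t(1-t\bar p\bar q')(1-t\bar q\bar p')-t(1-t\bar p\bar p')(1-t\bar q\bar q')
\]
the two terms $t^3\bar p\bar q\bar p'\bar q'$ cancel, and what remains is $t^2(\bar q-\bar p)(\bar q'-\bar p')$. That is,
\begin{equation}\label{eq:product}
\Delta(P\otimes P')=t^2\,\Delta P\,\Delta P'.
\end{equation}
Forming $P\otimes P$ takes eight new arguments, two of which are twins.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[arg/.style={circle,draw,line width=1pt,minimum size=7mm,inner sep=0pt}]
\node[arg] (p) at (0,3) {$p$};
\node[arg] (q) at (2,3) {$q$};
\node[arg] (r) at (4,3) {$p'$};
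\node[arg] (s) at (6,3) {$q'$};
\node[arg] (ps) at (0,1.2) {};
\node[arg] (qr) at (2,1.2) {};
\node[arg] (pr) at (4,1.2) {};
\node[arg] (qs) at (6,1.2) {};
\node[arg] (u) at (1,0) {$u$};
\node[arg] (v) at (5,0) {$v$};
\foreach \x/\y in {p/ps,s/ps,q/qr,r/qr,p/pr,r/pr,q/qs,s/qs,ps/u,qr/u,pr/v,qs/v}
  \draw[->] (\x) -- (\y);
\end{tikzpicture}
\caption{\label{fig:product}Multiplying two gaps: $x_u-x_v=t^2(x_p-x_q)(x_{p'}-x_{q'})$.}
\end{figure}

\begin{proposition}\label{prop:lower}
Let $m,V\geq1$ be integers and $h=1+\frac{V+\epsilon}{1+\epsilon}\geq2$. There is a connected acyclic framework $F_{m,V}$ with $16m+8$ arguments, each with at most two attackers and at most $V$ votes, such that every ordinally independent normalization satisfies
\[
D(F_{m,V})>\tau_1\,h^{2^m-1}.
\]
For $V=1$ this framework is plain.
\end{proposition}

\begin{proof}
Let $z$ be an unattacked argument with votes $(1,V-1)$. Its value is $\mu t$, where $\mu=\frac{1+\epsilon}{V+\epsilon}\leq1$. Add $c_0=[\,]$, $c_1=[c_0]$ and $c_2=[c_0,z]$. Then
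\[
\Delta(c_0,c_2)=t^2+\mu t^2(1-t),\qquad\Delta(c_1,c_2)=\mu t^2(1-t).
\]
The ratio of these gaps is $\kappa=1+\frac1{\mu(1-t)}$. Note that $\kappa\geq h$ and $(1-t)\kappa>1$.

Apply $P\mapsto P\otimes P$ to each of the two pairs $m$ times. By (\ref{eq:product}), the resulting gaps are $\kappa^{2^m}\beta$ and $\beta$ for some $\beta>0$. Use (\ref{eq:scale}) to turn the first pair into a pair $(p,q)$ with gap $t\kappa^{2^m}\beta$. Reverse the second to get a pair $(p',q')$ with gap $-\beta$. Finally add $a=[q,q']$ and $b=[p,p']$. The framework is connected and has $4+16m+2+2$ arguments. By (\ref{eq:sum}),
\[
x_a-x_b=t\beta\,\bigl(\bar q'\,t\kappa^{2^m}-\bar p\bigr).
\]
All values lie in $[0,t]$, so $\bar p,\bar q'\in[1-t,1]$. We consider two ranges of $D$.
\begin{itemize}
\item If $D\leq\tau_1h^{2^m-1}$, then $\bar q't\kappa^{2^m}>t\kappa^{2^m-1}\geq th^{2^m-1}\geq1\geq\bar p$. Hence $a\succ b$.
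\item As $D\to\infty$, we have $t\to0$ and $\kappa\to h$, so the bracket tends to $-1$. Hence $b\succ a$ in the limit ranking.
\end{itemize}
By Proposition~\ref{prop:limit}, no ordinally independent normalization uses a divisor in the first range.
\end{proof}

\begin{corollary}\label{cor:tight}
Let $V\geq1$ and let $s$ be large. Over frameworks of size at most $s$ with at most $V$ votes per argument, the optimal worst-case divisor of an ordinally independent normalization is $(V+1)^{2^{\Theta(s)}}$. The same holds over acyclic frameworks with at most $s$ arguments and at most $V$ votes per argument. Moreover, no ordinally independent normalization depends on the attack graph alone.
\end{corollary}

\begin{proof}
In both classes $B\leq2^s$ and $\log Q=O(s\log(V+1))$, so $D^*$ gives the upper bound. For the lower bound, $F_{m,V}$ has size at most $48m+24$, and $h=\tau_1(V+1)+2(1-\tau_1)\geq(V+1)^{\tau_1}$ by the weighted inequality of arithmetic and geometric means. For large $m$ we therefore have $\tau_1h^{2^m-1}\geq h^{2^{m-1}}\geq(V+1)^{\tau_12^{m-1}}$. Finally, the frameworks $F_{1,V}$ share one attack graph, and their divisors must tend to infinity with $V$.
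\end{proof}

\begin{example}[A very late reversal]
Take $\epsilon=0.1$, as in \cite{ABC17}. The plain framework $F_{9,1}$ has 152 arguments, and an ordinally independent normalization must divide its supports by more than $2^{511}/1.1>6\cdot10^{153}$. If one divides by the number of arguments instead, then $a\succ b$ holds throughout the addition of the first $10^{153}$ unrelated arguments, and yet $b\succ a$ holds in the end.
\end{example}

\section{Unrelated arguments can dictate the ranking}
\label{sec:dictate}

We now use the normalization of \cite{ABC17}. Write $\succ_j$ for the strict ranking of the arguments of $F$ after $j$ unrelated arguments have been added, that is, for $D=n+j$. Our examples are frameworks that carry out a computation on $j$.

A \emph{program} works on real registers $r_0,\dots,r_{w-1}$. Initially $r_1$ holds the input, which is either $t$ or $1/t$ (the program specifies which), and the other registers hold $1$. The program is a list of $L$ instructions of the forms
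\[
r_l\leftarrow r_i\pm r_{i'},\qquad r_l\leftarrow r_i\,r_{i'},\qquad r_l\leftarrow r_i/2\qquad(l\neq0).
\]
Its \emph{outputs} $y_1,\dots,y_k$ are the contents of specified registers at specified steps. A run is \emph{$K$-bounded} if all register contents have absolute value at most $2^L$, and both factors of every multiplication have absolute value at most $K$. By alternately adding a binary digit and halving, a program can produce any bounded real constant to within $2^{-N}$ in $O(N)$ instructions.

\begin{lemma}\label{lem:program}
Fix $w$ and $K\geq1$. Take a program with $w$ registers, $L$ instructions and $k\geq2$ outputs, and let $\ell=2\lceil\log_4k\rceil$. There is a plain framework with $O(L+k\ell)$ arguments, among them $o_1,\dots,o_k$, with the following property. For every $t\leq1/2$ on which the run is $K$-bounded, $o_i\succ o_{i'}$ whenever
\begin{equation}\label{eq:margin}
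y_i-y_{i'}>2^{1-L}+\ell t\,(|y_i|+|y_{i'}|).
\end{equation}
The implicit constant depends only on $w$ and $K$.
\end{lemma}

\begin{proof}
We represent the registers by pairs $P_0,\dots,P_{w-1}$ with $\Delta P_0>0$. The simulated content of $r_i$ is $\tilde r_i=\Delta P_i/\Delta P_0$. The difficulty is that (\ref{eq:sum}) weights its two terms differently. We make the weights almost equal by arranging the arguments in layers of almost equal values.

\emph{Layers.} Start with a chain $c_1=[\,]$, $c_{i+1}=[c_i]$ of length $N+2$, where the odd integer $N$ is chosen below. Since $x_{c_i}-x_{c_{i+1}}=(-t)^{i+1}$, the pairs $(c_N,c_{N+1})$ and $(c_{N+2},c_{N+1})$ have gaps $t^{N+1}$ and $t^{N+2}$. Using one of them for $r_1$ and the other for all remaining registers represents the initial state exactly. These three arguments form the first layer, and their values differ by at most $2^{-N-1}$.

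Each argument of a later layer will have exactly two attackers, both in the preceding layer. (A twin belongs to the layer of its original.) From one layer to the next, the largest difference of values is thus multiplied by at most $2t\leq1$. As $\bar c\geq1/2$ for all $c$, any two arguments $b,c$ of the same layer satisfy
\[
|\bar b/\bar c-1|\leq\theta,\qquad\text{where }\theta=2^{-N}.
\]

\emph{Instructions.} Each instruction replaces all the pairs by pairs in one new layer, using $O(w)$ new arguments.
\begin{itemize}
\item For $r_l\leftarrow r_ir_{i'}$, the new $P_l$ is $P_i\otimes P_{i'}$, and every other pair $P$ becomes $P\otimes P_0$. By (\ref{eq:product}), the new $\tilde r_l$ is exactly $\tilde r_i\tilde r_{i'}$.
\item For $r_l\leftarrow r_i\pm r_{i'}$, let $(p,q)=P_i$, and let $(p',q')$ be $P_{i'}$, reversed in the case of a subtraction. The new $P_l$ is the pair in (\ref{eq:sum}), and every other pair is scaled by (\ref{eq:scale}) with $c=q'$. The new $\tilde r_l$ is $\tilde r_i\pm(\bar p/\bar q')\,\tilde r_{i'}$.
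\item For $r_l\leftarrow r_i/2$, first simulate $r_0+r_0$ into an auxiliary pair $P_*$, whose content $\tilde r_*$ is within $\theta$ of $2$. Then the new $P_l$ is $P_i\otimes P_0$, and every other pair $P$ becomes $P\otimes P_*$. The new $\tilde r_l$ is $\tilde r_i/\tilde r_*$.
\end{itemize}
In each case $\Delta P_0$ stays positive and the other simulated contents do not change.

Let $E=\max_i|\tilde r_i-r_i|$, which is initially $0$. As long as $E\leq1$, one instruction of a $K$-bounded run raises it to at most $(2K+1)E+2^{L+1}\theta$. Choose $N=O(L)$ so that $(2K+1)^L2^{L+1}\theta\leq2^{-L}$. By induction, $E\leq2^{-L}$ throughout.

\emph{A common scale.} The $i$-th simulated output is $\tilde y_i=\Delta Y_i/\Delta U_i$, where $Y_i$ is the pair of its register and $U_i$ is the pair $P_0$ at the same step. Using $\otimes$, form all prefix products and all suffix products of $U_1,\dots,U_k$. At most two more products for each $i$ then give a pair with gap
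\[
t^{2(k-1)}\,\Delta Y_i\prod_{i'\neq i}\Delta U_{i'}=\sigma\tilde y_i ,
\]
where $\sigma>0$ does not depend on $i$. This takes $O(k)$ arguments.

\emph{A common base.} Call a \emph{fan} a list of pairs with the same second member, its base. Regard the $k$ pairs just built as $k$ fans, and repeat some of them to obtain $2^\ell<4k$ fans. Merge the fans two at a time, in $\ell$ rounds. To merge fans with bases $q$ and $q'$, take $[q,q']$ as the new base. Replace each first member $p$ of the first fan by $[p,q']$, and each first member $p'$ of the second by $[q,p']$. This multiplies every gap by $-t$ and by a factor in $[1-t,1]$.

These rounds add $O(k\ell)$ arguments. As $\ell$ is even, they end with a base $o$ and arguments $o_1,\dots,o_k$ such that
\[
x_{o_i}-x_o=t^\ell\sigma\,\gamma_i\tilde y_i,\qquad(1-t)^\ell\leq\gamma_i\leq1 .
\]
Since $|\gamma_i\tilde y_i-y_i|\leq2^{-L}+\ell t|y_i|$, inequality (\ref{eq:margin}) implies $x_{o_i}>x_{o_{i'}}$.
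\end{proof}

The programs below depend on the number $n$ of arguments of the framework being built. This is not circular. We fix $n$ first, check that Lemma~\ref{lem:program} uses at most $n$ arguments, and pad with isolated arguments to reach exactly $n$.

\begin{proposition}\label{prop:sequences}
Let $(>_j)_{j\geq0}$ be a sequence of strict total orders on $\{o_1,\dots,o_k\}$, where $k\geq2$. There is a framework in which $\succ_j$ restricts to $>_j$ for every $j\geq0$ if and only if the sequence is eventually constant. In that case the framework can be taken plain.
\end{proposition}

\begin{proof}
Necessity follows from Lemma~\ref{lem:zeros}. For sufficiency, let $S_i(j)$ be the number of elements below $o_i$ in $>_j$. Since $S_i$ is eventually constant, the map $e^{-j}\mapsto S_i(j)$ extends to a continuous function on $[0,1]$. By Weierstrass's theorem there are polynomials $f_i$ with dyadic rational coefficients such that $|f_i(e^{-j})-S_i(j)|\leq1/8$ for all $j$.

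Let $n=2^m$ with $m$ large, so that $t=\tau_1/(n+j)$. The program doubles its input $t$ a total of $m$ times, multiplies by a dyadic constant in $[(1-4^{-m})/\tau_1,\,1/\tau_1]$, and squares $m$ times. The result $\zeta$ lies in $[0,1]$ and is within $2^{-m}$ of $(1+j/n)^{-n}$. The outputs are $y_i=f_i(\zeta)$.

As $m\to\infty$, $(1+j/n)^{-n}$ tends to $e^{-j}$. The convergence is uniform in $j\geq0$, because both expressions are positive and decreasing in $j$ and $e^{-j}\to0$. So for large $m$ we have $|y_i-S_i(j)|\leq1/4$ for all $i$ and $j$, and $o_i>_jo_{i'}$ implies $y_i-y_{i'}\geq1/2$.

With the $f_i$ fixed, the program has $\Theta(m)$ instructions. Its number of registers and all their contents are bounded independently of $m$ and $j$. For large $m$, Lemma~\ref{lem:program} therefore applies and uses $O(m)\leq n$ arguments. Since $t\leq2^{-m}$, the right-hand side of (\ref{eq:margin}) is then below $1/2$ for all $j$.
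\end{proof}

This proposition gives no bound on the size of the framework. For two extreme kinds of behaviour we can determine the size up to a constant factor.

\begin{proposition}\label{prop:small}
Let $m\geq2$ and $k\geq2$ be integers.
\begin{itemize}
\item[(a)] There is a plain framework of size $O(m)$ with arguments $o_1,o_2$ such that, for $0\leq j\leq2^m$, we have $o_1\succ_jo_2$ if $j$ is even and $o_2\succ_jo_1$ if $j$ is odd.
\item[(b)] There is a plain framework of size $O(k\log k)$ with arguments $o_1,\dots,o_k$ such that each of their $k!$ strict orders is the restriction of $\succ_j$ for some $j$.
\end{itemize}
Any framework with these properties, whatever its votes and cycles, has size $\Omega(m)$ and $\Omega(k\log k)$, respectively.
\end{proposition}

\begin{proof}
We start with the lower bounds. Each reversal of two arguments requires a zero of the difference of their values. By Lemma~\ref{lem:zeros}, property (a) forces $B\geq2^m$, and property (b) forces $\binom k2B+1\geq k!$. It remains to recall that $B\leq2^{|\attacks|}$.

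For the constructions we may assume that $m$ and $k$ are large. Both use the following program. Let $2\leq n\leq2^m$ and $0\leq j\leq2^m$, and put $\phi=\pi j/2^m\in[0,\pi]$. The input is $1/t=(n+j)/\tau_1$. Halve it $m$ times, multiply by an approximation of $\pi\tau_1$, and subtract an approximation of $\pi n/2^m$. With $O(m)$ binary digits in these constants, the result $\omega$ satisfies $|\omega^2-\phi^2|\leq\frac12\cdot64^{-m}$. Next compute $r=2-\omega^2/64^m$. By Taylor's formula,
\[
\bigl|r-2\cos(\pi j/2^{4m})\bigr|\leq\Bigl(\frac{\pi^4}{12}+\frac12\Bigr)4096^{-m}\leq9\cdot4096^{-m}.
\]
Now apply $r\leftarrow r^2-2$ a total of $4m$ times. This map sends $2\cos\alpha$ to $2\cos2\alpha$, and it multiplies an error of at most $1$ by at most $5$. All errors thus stay below $9\,(625/4096)^m\leq2^{-m}$. So at steps that do not depend on $j$, the register $r$ holds each of
\begin{equation}\label{eq:cos}
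2\cos(\pi j/2^i)\qquad(0\leq i\leq m)
\end{equation}
to within $2^{-m}$. The program has $O(1)$ registers and $L=O(m)$ instructions, with $L\geq4m$, and these runs are $K$-bounded. Here $K$ and the implicit constants depend only on $\epsilon$, and not on $n$.

(a) Let $y_1$ be the approximation of $2\cos(\pi j)=2(-1)^j$, and let $y_2=r_0=1$. Take $n=Cm$, where the integer constant $C$ is large enough for Lemma~\ref{lem:program} to use at most $n$ arguments. For large $m$ we have $n\leq2^m$. The difference $y_1-y_2$ has the sign of $(-1)^j$ and absolute value at least $1-2^{-m}$. The right-hand side of (\ref{eq:margin}) tends to $0$, because $t\leq1/n$. This proves (a).

(b) Let $W$ be the power of two with $4k\leq W<8k$, and use the program with $m=k\log_2W$. For $1\leq i\leq k$, let $y_i$ be the approximation of $2\cos(\pi j/W^i)$ given by (\ref{eq:cos}). Take $n=Ck\ell$, where the integer constant $C\geq24$ is large enough for Lemma~\ref{lem:program} to use at most $n$ arguments. For large $k$ we have $n\leq2^m$.

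Suppose that we want $o_i$ in position $\rho_i\in\{0,\dots,k-1\}$, where $0$ is the best. We write the positions into the base-$W$ digits of $j$:
\[
j=\sum_{i=1}^kd_iW^{i-1}<2^m,\qquad d_i=W/4+2\rho_i .
\]
All digits are even, so $j/W^i$ is an even integer plus $\delta_i/W$, for some $\delta_i\in[d_i,d_i+1)$. The angles $\pi\delta_i/W$ lie in $[\pi/4,3\pi/4]$, where the derivative of $2\cos$ is at most $-\sqrt2$. If $\rho_i<\rho_{i'}$, then $\delta_{i'}-\delta_i>1$, and hence
\[
y_i-y_{i'}>\frac{\sqrt2\,\pi}{W}-2^{1-m}>\frac1{2k}-2^{1-m}.
\]
The right-hand side of (\ref{eq:margin}) is at most $2^{1-m}+6\ell/n\leq2^{1-m}+\frac1{4k}$. Since $2^{2-m}=4/W^k\leq\frac1{4k}$, inequality (\ref{eq:margin}) holds, and $o_i\succ_jo_{i'}$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The repair of \cite{ABC17} can be made ordinally independent, but the size of the divisor is not the only cost. With $\lambda=1/D$, equation (\ref{eq:model}) gives
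\[
x_a=\lambda\,\tau(a)-\lambda^2\,\tau(a)\sum_{b\in\attackers{a}}\tau(b)+O(\lambda^3).
\]
By Proposition~\ref{prop:limit}, every ordinally independent normalization therefore ranks $a$ above $b$ as soon as $\tau(a)>\tau(b)$. Attacks serve only to break ties between supports.

The lower bound does not depend on the supports being reduced by division. For $V=1$, its proof uses only frameworks in which all votes are $(1,0)$, and it works for every $t\in(0,1)$. It thus covers any repair that gives all arguments of such a framework one common support $t\in(0,1)$, for instance by letting $\epsilon$ depend on the framework. Uniqueness and ordinal independence force $t<2^{1-2^m}$ on $F_{m,1}$.

One can escape the bound by giving each connected component its own divisor, which makes independence automatic for two arguments of the same component. The bound returns if we also require that adding arguments which do not attack $F$ leaves the ranking of $F$ unchanged, an ordinal form of directionality. To see this, let $F$ be connected, and join it to $G_d$ by a new argument with one attacker in each. The result is connected, and its $D$-models correspond to those of $F\sqcup G_d$. The proof of Proposition~\ref{prop:limit} then forces the limit ranking on $F$, and this applies to $F_{m,V}$. One can also give each argument its own divisor, such as $\max(1,|\attackers{a}|)$. This ensures uniqueness and ordinal independence, but arguments with equal votes no longer receive equal supports. Our lower bound does not apply to such rules.

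Our bounds have the right order of growth in terms of the size of the framework and, for acyclic frameworks, in terms of the number of arguments. For dense cyclic frameworks a gap remains. With $n$ arguments and a bounded number of votes on each, the optimal divisor lies between $2^{2^{\Omega(n)}}$ and $2^{2^{O(n\log n)}}$, since $B\leq(n+1)^n$. We do not know whether the logarithmic factor is needed.

\end{document}
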